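# A Sharp Threshold for Collaborative Classification with Many Classes and Long Interaction Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many users are needed to correct every noisy class label in a collection of $N$ items, under the interaction model of Maystre et al. (2021). They showed that the answer is of order $N\log N$ when the number of classes $K$ and the number of interactions per user $S$ are fixed. We determine it up to a factor $1+o(1)$, while allowing both $K$ and $S$ to grow polynomially in $N$ and user preferences to be arbitrarily concentrated. Below an explicit threshold, every estimator fails with high probability. Above it, a constant number of message-passing rounds recovers all classes. The result holds for every fixed noise level in $(0,1/2)$ and, when $K$ is fixed, in $(0,1-1/K)$. With polynomially many classes, the Chernoff–Hellinger formula known from hypergraph block models underestimates the threshold in general.

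## 1 INTRODUCTION

The labels attached to items on an online platform are often wrong. Each user favors some classes over others, so the record of user-item interactions can be used to repair them. Maystre et al. (2021) formalized this idea with a model in which each of $M$ users draws class proportions from a Dirichlet distribution with parameter $\alpha$ and then picks $S$ items. Each label is corrupted with probability $\delta$. With $K,S,\alpha,\delta$ fixed, they state that a voting rule recovers all classes when
$$M\ge \max\Big\{16,\ \tfrac{40(K\alpha+1)^2}{S}\big(1-\tfrac{K}{K-1}\delta\big)^{-1}\Big\}N\log N .$$
They give a bound of the same order for a variational algorithm, provided that $\alpha$ and $\delta$ are small and $S$ is large. They also show that recovery is impossible when $M\le N\log N/(5KS)$.

The explicit upper and lower bounds differ by a factor of at least $80KS$. Neither covers a platform whose taxonomy or user histories grow with its catalog. We ask for the exact number of users required in that setting, and whether a fast algorithm can succeed with that number.

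Our first contribution is an explicit threshold $M^\star$, together with an algorithm that succeeds with $(1+\varepsilon)M^\star$ users (Sections 3 and 4). Its cost is a constant multiple of one iteration of the variational algorithm. Our second contribution is a proof that no estimator succeeds with $(1-\varepsilon)M^\star$ users. Both results hold for bounded $\alpha$ whenever $K(S+K\alpha/S)\le N^{1-\gamma}$ for a constant $\gamma>0$. The threshold does not depend on $\delta$, and
$$M^\star=\Theta\Big(\frac{K\alpha+S}{S^2}\,N\log N\Big).$$
Section 5 evaluates the leading constant in several regimes.

## 2 RELATED WORK

Beyond Maystre et al. (2021), the closest results come from community detection and coding theory.

**Graph and Hypergraph Block Models.** For a fixed number of communities, Abbe and Sandon (2015) characterize exact recovery through the Chernoff–Hellinger divergence. Zhang and Tan (2023) extend this to uniform hypergraphs, and Dumitriu and Wang (2023) to non-uniform ones, with the number of communities and the hyperedge sizes fixed. A user can be viewed as a hyperedge. For fixed $K,S,\alpha$, our threshold is the one their divergence predicts, and we claim no novelty for its value in that case. Our contribution concerns growing $K$ and $S$. We borrow from these works the strategy of splitting the data, computing a rough classification, and refining it item by item.

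**Side Information.** Saad and Nosratinia (2018) and Asadi et al. (2026) obtain sharp thresholds for graphs with noisy labels or general node data, again with a fixed number of communities. Kanade et al. (2016) show that, with many communities, revealed labels let local algorithms achieve partial recovery below the Kesten–Stigum bound. Labels play a similar computational role here.

**Many Communities.** For graphs, Chen and Xu (2016) locate the recovery threshold up to constants when $K$ grows. The sharp rates of Zhang and Zhou (2016) reach that threshold when $\log K=o(\log N)$, and Guo et al. (2026) analyze semidefinite programming with logarithmically many communities. Chin et al. (2025) give evidence that, without labels, recovery below the Kesten–Stigum bound is computationally hard for $K\ll\sqrt N$. We know of no published sharp threshold in which both the number of communities and the hyperedge size are polynomial in $N$.

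**Random Coding.** Choosing among many classes resembles decoding a random code. The parameter $\rho$ in our threshold and the associated refinement of the union bound are due to Gallager (1965). Gallager (1973) proved that this bound has the correct exponent for random codes. In our problem the competing classes are dependent, the items are coupled through shared users, and the decoder does not know the classes of the other items.

## 3 INTERACTION MODEL

We recall the model, define the threshold, and describe the algorithm.

### 3.1 Problem Definition & Model

The *sparse & biased interaction model* (SBM) of Maystre et al. (2021) is as follows. The classes $v_1,\dots,v_N$ are independent and uniform on $[K]$. Let $\mathcal V_k=\{j:v_j=k\}$ and $N_k=|\mathcal V_k|$. Independently, each user $i\in[M]$ draws $u_i\sim\mathrm{Dir}(\alpha,\dots,\alpha)$ and $x_i\sim\mathrm{Mult}(S,u_i)$. The user then picks a uniform subset of $\mathcal V_k$ of size $x_{ik}$ for each $k$. We write $\mathcal N_i$ for the items of user $i$, $\mathcal N_j$ for the users of item $j$, and $\mathcal E$ for the set of interactions.

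Independently, the label $\hat v_j$ equals $v_j$ with probability $1-\delta$ and is otherwise uniform on the other classes. Let $\hat{\mathcal V}_k=\{j:\hat v_j=k\}$. The task is to recover $\boldsymbol v$ from $\mathcal D=(\mathcal E,\hat{\boldsymbol v})$.

All parameters may depend on $N$. We fix constants $A>0$ and $\gamma\in(0,1)$ and assume throughout that
$$K,S\ge2,\qquad 0<\alpha\le A,\qquad K(S+K\alpha/S)\le N^{1-\gamma}. \tag{1}$$
Every class then has more than $S$ items with high probability (w.h.p.). If some class has fewer than $S$ items, the interactions may be defined arbitrarily. For the algorithm we also assume
$$\delta\le(1-\gamma)\min\Big\{1-\frac1K,\ \frac{\log N}{\log (NK)}\Big\}. \tag{2}$$
For small enough $\gamma$, this allows any fixed $\delta<1/2$, whatever $K$ is. If $K$ is fixed, it allows any fixed $\delta<1-1/K$.

**The Threshold.** Set
$$n=S-1,\qquad h=\frac{n}{K\alpha+n},\qquad \sigma=\frac{K\alpha+S}{K\alpha+1},\qquad \beta=\alpha+\frac1K .$$
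Under $\mathbf P_0$, let $u\sim\mathrm{Dir}(\alpha,\dots,\alpha)$ and $m\sim\mathrm{Mult}(n,u)$. Define $\mathbf P_k$ in the same way, with the $k$th Dirichlet parameter raised to $\alpha+1$. Let
$$L(x)=\frac{K(\alpha+x)}{K\alpha+n},\qquad L_k=L(m_k),$$
$$H=1-\mathbf E_0\sqrt{L_1L_2},\qquad J(\rho)=1-\big(\mathbf E_0L_1^{1/(1+\rho)}\big)^{1+\rho}.$$
The average item degree is $d=MS/N$. Its critical value, and the critical number of users, are
$$d^\star=\min\Big\{\frac{\log(NK)}{H},\ \inf_{0<\rho\le1}\frac{\log N+\rho\log K}{J(\rho)}\Big\},\qquad M^\star=\frac{Nd^\star}{S}. \tag{3}$$

### 3.2 Inference Algorithm

The algorithm repeats one message-passing operation. Given a function $f$, tentative classes $\mathcal W=(\mathcal W_1,\dots,\mathcal W_K)$ that may overlap, and a set $\mathcal U$ of users, let
$$\mathrm{Score}(f,\mathcal W,\mathcal U)_{jk}=\sum_{i\in\mathcal N_j\cap\,\mathcal U}f\big(|(\mathcal N_i\setminus\{j\})\cap\mathcal W_k|\big).$$
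Write $[x]_T$ for $x$ clipped to $[1/T,T]$. Put $p=1-\delta$, $q=\delta/(K-1)$ and $\lambda=p-q$, and define
$$\varphi(x)=1-\Big(1-\frac1{2\sigma}\Big)^x,\qquad L'(x)=\frac{K(\alpha+x)}{K\alpha+pn}.$$
For $k\in\{1,2\}$, let $\mu_k=\mathbf E_k\varphi(\hat m)$, where $\hat m\sim\mathrm{Bin}(n,q+\lambda u_1)$ given $u$.

**Algorithm 1** (constants $F,T,\beta_0,\kappa_0$)

1. Form disjoint folds $\mathcal U_1,\dots,\mathcal U_F$ of $\lfloor(1+\varepsilon)M^\star/F\rfloor$ users each. Discard the other users and update $M$ and $d$.
2. *Screen.* Compute $z=\mathrm{Score}(\varphi,\hat{\mathcal V},\mathcal U_1)$ and set $\mathcal C_k=\{j:z_{jk}>d(\mu_1+\mu_2)/(2F)\}$.
3. *Expand.* For $r=2,\dots,F$:
   - If $\beta\le\beta_0$ or $K\le N^{\kappa_0}$, set $\mathcal W^r_k=\mathcal C_k$.
   - Otherwise compute $z=\mathrm{Score}\big(\log[L']_T,\ (\mathcal C_k\cap\hat{\mathcal V}_k)_k,\ [M]\setminus(\mathcal U_1\cup\mathcal U_r)\big)$ and set $\mathcal W^r_k=\{j:z_{jk}>\log K+\frac\gamma2\log N\}$.
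4. *Refine.* Let $f(x)=\min\{1,Fx/\sigma\}$ if $\beta\le\beta_0$, and $f=\log[L]_T$ otherwise. Output $\bar v_j=\arg\max_k\sum_{r\ge2}\mathrm{Score}(f,\mathcal W^r,\mathcal U_r)_{jk}$.

Screening uses too little data to choose among very many classes, but it can check a given label. The expansion step classifies the items using only the labels that pass this check.

**Running Time.** The numbers $M^\star,\mu_1,\mu_2$ depend only on the parameters and can be computed beforehand. There are fewer than $2F$ calls to Score, each costing $O(K|\mathcal E|)$ operations.

## 4 THEORETICAL RESULTS

We state the results with short outlines and give complete proofs in the appendices. The starting point is an exact description of what one user reveals about one item.

**Lemma 1 (Local channel).** *Condition on $\boldsymbol v$, with all classes of size at least $S$, and let $j\in\mathcal V_k$. Then $j\in\mathcal N_i$ with probability $\pi_k=S/(KN_k)$. Given this event, the class counts of $\mathcal N_i\setminus\{j\}$ have the law of $m$ under $\mathbf P_k$. Moreover, $\mathbf P_k(m)=L_k\mathbf P_0(m)$.*

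*Proof.* Given $u_i=u$, the probability that $j\in\mathcal N_i$ and the other items have counts $m$ is
$$\mathrm{Mult}(m+e_k\mid S,u)\,\frac{m_k+1}{N_k}=\pi_k\cdot Ku_k\,\mathrm{Mult}(m\mid n,u).$$
Multiplying the Dirichlet density by $Ku_k$ raises its $k$th parameter by one. Finally, $\mathbf E_0[Ku_k\mid m]=L_k$. □

**Theorem 1.** *Assume (1) and (2), and fix $\varepsilon\in(0,1)$. There are constants $F,T,\beta_0,\kappa_0$, depending only on $A,\gamma,\varepsilon$, such that if $\mathcal D\sim\mathrm{SBM}$ and $M\ge(1+\varepsilon)M^\star$, then Algorithm 1 outputs $\bar{\boldsymbol v}=\boldsymbol v$ w.h.p.*

*Sketch of proof.* Screening essentially turns wrong labels into erasures. A concavity property of the Pólya urn shows that erasing a fraction $\delta$ of the labels asymptotically loses at most that fraction of the information. At degree $d^\star$, enough information remains to estimate every class with $o(N/K)$ mistakes. These mistakes change each final score by $o(\log N)$. Gallager's bound shows that the ideal scores have a margin of order $\log N$. See Appendix B. □

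**Theorem 2.** *Assume (1) and $N^{-o(1)}\le\delta\le1-1/K$, and fix $\varepsilon\in(0,1)$. If $\mathcal D\sim\mathrm{SBM}$ and $M\le(1-\varepsilon)M^\star$, then $\mathbf P[\bar{\boldsymbol v}=\boldsymbol v]\to0$ for every estimator $\bar{\boldsymbol v}$.*

*Sketch of proof.* We compute how the posterior changes when one mislabeled item moves to another class. A weighted second-moment argument finds $N^{\varepsilon/4}$ moves that each reduce the posterior by a factor of at most $N^{o(1)}$. The truth therefore has vanishing posterior probability. See Appendix C. □

The next result describes the threshold more concretely.

**Proposition 1.** *Assume (1).*

*(a) We have $ch\le H\le h$ for some $c=c(A)>0$, and $\log N/H\le d^\star\le\log(NK)/H$. In particular, $d^\star\sim\log N/H$ if $K=N^{o(1)}$.*

*(b) If $\alpha\to0$ and $K\to\infty$, then $d^\star\sim\log N/h$.*

*(c) If $\alpha$ is bounded away from zero, then $d^\star\ge(\log N+c'\log K)/H$ for a constant $c'>0$.*

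The Chernoff–Hellinger prediction is $\log N/H$. By part (c), it is too small when $\alpha$ is fixed and $K$ is polynomial in $N$.

## 5 EXAMPLES

We evaluate (3) analytically in three settings.

**Long Histories.** Fix $K$ and $\alpha$ and let $S\to\infty$. Then $L_k\to Ku_k$, so
$$H\to1-\frac{\Gamma(\alpha+1/2)^2}{\alpha\,\Gamma(\alpha)^2}.$$
For $\alpha=1$ this gives $M^\star\sim(1-\pi/4)^{-1}N\log N/S$. That is about $4.66$ times the number of users at which isolated items disappear.

**Fine Taxonomies.** Let $K\to\infty$ and $\alpha=\theta/K$ with $\theta$ fixed, so that each user concentrates on a few classes. Then
$$M^\star\sim\frac{\theta+S-1}{S(S-1)}\,N\log N .$$
Within the range (1), the threshold does not depend on $K$.

**Pairs.** For $S=2$ we have $H=(\sqrt{\alpha+1}-\sqrt\alpha)^2/(K\alpha+1)$. Take $\alpha$ fixed and $K=N^\kappa$ with $0<\kappa<1/2$. The Kesten–Stigum ratio $d^\star h^2$ tends to zero, which is the regime believed to be hard without labels. With noisy labels satisfying (2), Algorithm 1 reaches the information-theoretic threshold.

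## 6 CONCLUSION

We have identified the sharp threshold for collaborative classification with polynomially many classes and polynomially long histories, and attained it by message passing.

Our algorithm assumes that the parameters are known, and we do not claim that the two algorithms of Maystre et al. (2021) attain the threshold. The second term in (2) is used only in the expansion step, so it can be dropped if $\alpha\to0$. We leave open the case of larger noise with fixed $\alpha$ and polynomial $K$, as well as polynomially small noise and parameters outside (1).

## A PROPERTIES OF THE LOCAL CHANNEL

The letters $c,C$ denote positive constants that depend only on $A,\gamma,\varepsilon$ and, when one is assumed, a lower bound on $\alpha$. Subscripts indicate further dependence. Asymptotic notation is uniform over items and classes, and may depend on all fixed constants. We write $\nu_s=\mathbf E_0L_1^s$.

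The definitions give
$$L_k\ge1-h,\qquad \frac{\sigma h}2\le\frac n{K\alpha+1}\le\sigma h,\qquad \frac1{\beta\sigma}\le\frac K{K\alpha+n}\le\frac2{\beta\sigma}. \tag{4}$$
Since $\mathbf P_1[m_1=0]=(1-h)\mathbf P_0[m_1=0]$ and $\mathbf P_0[m_1\ge1]\le n/K$, we also have
$$\mathbf E_1m_1\le(\alpha+1)\sigma h,\quad \mathbf E_2m_1\le\alpha\sigma h,\quad \mathbf P_0[m_1\ge1]\le\mathbf P_1[m_1\ge1]\le(1+\alpha)h. \tag{5}$$

Given $m_1$, the other counts form a Pólya urn run for $n-m_1$ steps. Hence $\mathbf E_0[g(m_2,\dots,m_K)\mid m_1]$ is nonincreasing in $m_1$ whenever $g$ is nondecreasing. By Chebyshev's association inequality,
$$\mathrm{Cov}_0\big(f(m_1),g(m_2,\dots,m_K)\big)\le0\quad\text{for nondecreasing }f,g. \tag{6}$$

**Lemma 2 (Separation).** *If $\delta\le1-1/K$, then $\mu_1\le Ch$, $\mu_2\le\beta h$, and $\mu_1-\mu_2\ge\frac14\lambda e^{-2A-3}h$.*

*Proof.* Let $\theta=1/(2\sigma)\le1/2$. The upper bounds follow from $\varphi(x)\le\theta x$, from $nq\le n/K\le\beta\sigma h$, and from (5).

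Let $(U,B,1-U-B)\sim\mathrm{Dir}(\alpha,1,(K-1)\alpha)$. Then $u_1$ is distributed as $U+B$ under $\mathbf P_1$ and as $U$ under $\mathbf P_2$. Therefore
$$\begin{aligned}\mu_1-\mu_2&=\mathbf E\big[(1-\theta(q+\lambda U))^n-(1-\theta(q+\lambda U+\lambda B))^n\big]\\&\ge n\theta\lambda\,\mathbf E\big[Be^{-2n\theta(q+U+B)}\big].\end{aligned}$$
We have $\mathbf EB=1/(K\alpha+1)$. Under the law biased by $B$, the mean of $U+B$ is $(\alpha+2)/(K\alpha+2)$. Since $2n\theta\le K\alpha+1$, Jensen's inequality bounds the last expression below by $n\theta\lambda e^{-2\alpha-3}/(K\alpha+1)$. Now apply (4). □

**Lemma 3.** *For $F\ge4$, we have $\mathbf P_1[m_1\ge\sigma/F]\ge(1-4/F)h$.*

*Proof.* Under $\mathbf P_1$, the count $m_1$ dominates $m^\circ\sim\mathrm{Bin}(n,B)$ with $B\sim\mathrm{Beta}(1,K\alpha)$. If $U_{(r)}$ is the $r$th smallest of $n$ independent uniform variables, then
$$\mathbf P[m^\circ\ge r]=\mathbf E(1-U_{(r)})^{K\alpha}=\prod_{t=0}^{r-1}\frac{n-t}{K\alpha+n-t}.$$
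Take $r=\lceil\sigma/F\rceil$. The first factor is $h$. There are at most $\sigma/F$ other factors. Each has $t\le S/4\le n/2$, and so is at least $1-2K\alpha/(K\alpha+n)\ge1-4/\sigma$. □

**Lemma 4.** *Suppose that $\alpha$ is bounded away from zero. The following hold uniformly in $s\in[1/2,1]$.*

*(a) For each integer $r\ge1$, we have $\mathbf E_0|L_1-1|^r\le C_rh$. Also $\max\{c,1-h\}\le\nu_s\le1$.*

*(b) If $K\to\infty$ and $\psi_1,\psi_2\in\{x^s,x^s\log x\}$, then $\mathrm{Cov}_0(\psi_1(L_1),\psi_2(L_2))=o(h)$. In particular, $H=J(1)+o(h)$.*

*Proof.* (a) Let $\tau=n/(K\alpha)$. Then $h=\tau/(1+\tau)$ and $L_1-1=-h+m_1/(\alpha(1+\tau))$. The $t$th factorial moment of $m_1$ is at most $n^t\mathbf E_0u_1^t\le C_t\tau^t$. Hence $\mathbf E_0m_1^r\le C_r\tau(1+\tau)^{r-1}$, which proves the moment bound.

The bounds $1-h\le\nu_s\le1$ follow from (4) and Jensen's inequality. Hölder's inequality gives $1\le\nu_s(\mathbf E_0L_1^2)^{1-s}$, so $\nu_s\ge c$.

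(b) We use a device of Newman (1980). If $f,g$ are $b$-Lipschitz, then $bx\pm f(x)$ and $bx\pm g(x)$ are nondecreasing. Adding the corresponding instances of (6) in pairs gives
$$|\mathrm{Cov}_0(f(L_1),g(L_2))|\le b^2|\mathrm{Cov}_0(L_1,L_2)|=\frac{b^2\,\mathrm{Var}_0L_1}{K-1},$$
where the equality uses $\sum_kL_k=K$.

Each $\psi$ in the statement satisfies $|\psi(x)-\psi(1)|\le C(|x-1|+|x-1|^2)$, so $\mathrm{Var}_0\,\psi(L_1)\le Ch$. For $T\ge2$, the function $\psi([x]_T)$ is $C_T$-Lipschitz. Consider the squared difference $(\psi(L_1)-\psi([L_1]_T))^2$. On $\{L_1>T\}$ it is at most $C|L_1-1|^5/T$. On $\{L_1<1/T\}$ it is at most $CT^{-1/2}$, and this event is empty unless $h>1/2$. Its mean is therefore at most $CT^{-1/2}h$.

By Cauchy–Schwarz, the covariance in the statement is at most $C_Th/K+CT^{-1/4}h$ in absolute value. Let $K\to\infty$ and then $T\to\infty$. □

**Lemma 5 (Erasures).** *Let $I=\mathbf E_1\log L_1$, and let $m'\sim\mathrm{Bin}(m_1,p)$ given $m$. Then*
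$$J(\rho)\le\rho I\qquad\text{and}\qquad \mathbf E_1\log L'(m')\ge pI-\frac{2h}{K\alpha}.$$

*Proof.* With $s=1/(1+\rho)$, Jensen's inequality gives $J(\rho)\le-(1+\rho)\log\mathbf E_1L_1^{s-1}\le\rho I$.

For the second claim, generate the $n$ draws under $\mathbf P_1$ sequentially. Let $Y_t$ be $\alpha$ plus the number of draws of class 1 among the first $t$. The next draw has class 1 with probability $(Y_t+1)/(K\alpha+t+1)$. Let $I_t=\mathbf E\log(KY_t/(K\alpha+t))$, so that $I_0=0$ and $I_n=I$. Then $I_{t+1}-I_t=a_t-b_t$, where
$$a_t=\frac{\mathbf E[(Y_t+1)\log(1+1/Y_t)-1]}{K\alpha+t+1},\qquad b_t=\log\Big(1+\frac1{K\alpha+t}\Big)-\frac1{K\alpha+t+1}.$$
The function $(y+1)\log(1+1/y)-1$ is positive and decreasing, and $Y_t$ is nondecreasing. Thus $a_t$ is nonincreasing. Also $0\le b_t\le\frac1{K\alpha+t}-\frac1{K\alpha+t+1}$, so $\sum_{t<n}b_t\le h/(K\alpha)$. It follows that $I_t\ge(t/n)I-h/(K\alpha)$ for all $t\le n$.

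By exchangeability, $\alpha+m'$ is distributed as $Y_{n'}$ for an independent $n'\sim\mathrm{Bin}(n,p)$. Let $X=(K\alpha+n')/(K\alpha+pn)$. Then $\mathbf E_1\log L'(m')=\mathbf EI_{n'}+\mathbf E\log X$. Finally, $\log X\ge(X-1)-(X-1)^2/X$ gives
$$\mathbf E\log X\ge-\frac{pn}{K\alpha(K\alpha+pn)}\ge-\frac h{K\alpha}.\qquad\square$$

**Proof of Proposition 1.** (a) By (4), $H\le h$. Apply Lemma 2 with $\delta=0$. Since $\mathbf E_0(\sqrt{L_1}-\sqrt{L_2})^2=2H$, Cauchy–Schwarz gives
$$ch^2\le\big(\mathbf E_0[(L_1-L_2)\varphi(m_1)]\big)^2\le4H(\mu_1+\mu_2)\le CHh.$$
The power-mean inequality shows that $J$ is nondecreasing, and (6) gives $J(1)\le H$. The bounds on $d^\star$ follow. In particular,
$$\log N\le hd^\star\le C\log N. \tag{7}$$

(b) Here $\beta\to0$. Fix $\rho\in(0,1]$ and $F\ge4$, and let $s=1/(1+\rho)$. We split $\nu_s$ into three parts, using (4), (5) and Lemma 3.

- The event $m_1=0$ contributes at most $(1-h)^s$.
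- On $m_1\ge\sigma/F$ we have $L_1\ge1/(F\beta)$. This event contributes at most $(F\beta)^{1-s}(1+\alpha)h=o(h)$.
- The remaining event $G$ contributes at most $\mathbf P_1[G]^s\,\mathbf P_0[G]^{1-s}\le C(\alpha+4/F)^sh$, by Hölder's inequality.

Since $F$ is arbitrary, $\nu_s\le(1-h)^s+o(h)$, so $J(\rho)\ge h-o(h)$. Thus $hd^\star\le(1+\rho+o(1))\log N$ for every fixed $\rho$. Combine this with (7).

(c) By Lemma 4 and part (a), $I\le\mathrm{Var}_0L_1\le CH$. Lemma 5 then gives $J(\rho)\le H/2$ for all $\rho\le c'$, where $c'\in(0,1)$ is a small constant. For $\rho>c'$, use $J(\rho)\le H$. Substituting both bounds in (3), with $K\le N$, proves the claim. □

## B PROOF OF THEOREM 1

### B.1 Concentration

In this appendix and the next, we condition on a vector $\boldsymbol v$ satisfying
$$N_k=\frac NK\Big(1+O\big(\sqrt{K\log N/N}\big)\Big)\quad\text{for all }k. \tag{8}$$
This holds w.h.p. by the Chernoff bound. The users are then i.i.d., and $d_k:=M\pi_k=(1+o(1))d$. In both appendices $d=\Theta(d^\star)$, so $dh=\Theta(\log N)$.

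Since $\sigma/h\le2(S+K\alpha/S)$, assumption (1) yields
$$\zeta:=d\sigma K/N=O(N^{-\gamma}\log N),\qquad SK/N\le N^{-\gamma}.$$
By Lemma 1, (5), and $S\le(A+1)\sigma K$, distinct items $j,\ell$ satisfy
$$\mathbf P[\ell\in\mathcal N_i\mid j\in\mathcal N_i]=O(\sigma hK/N),\qquad M\,\mathbf P[j,\ell\in\mathcal N_i]=O(\zeta),\qquad M\pi_k^2=O(\zeta). \tag{9}$$
When $j$ is fixed, $m_{ik}$ denotes $|(\mathcal N_i\setminus\{j\})\cap\mathcal V_k|$. For a function $\psi$ and a fixed set $\mathcal W\subseteq[N]$, let
$$\Psi_j(\psi,\mathcal W)=\mathbf E\big[\psi(|(\mathcal N_i\setminus\{j\})\cap\mathcal W|)\ \big|\ j\in\mathcal N_i\big].$$

**Lemma 6.** *Let $\psi$ be $O(1/\sigma)$-Lipschitz.*

*(a) Replacing $\mathcal W$ by $\mathcal W'$ changes the random variable inside $\Psi_j$ by $O(h|\mathcal W\triangle\mathcal W'|K/N)$ in conditional mean absolute value.*

*(b) W.h.p. over $\hat{\boldsymbol v}$, the following hold for all $j,k$, with $a=1$ if $j\in\mathcal V_k$ and $a=2$ otherwise:*
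$$|\hat{\mathcal V}_k|\le2N/K,\quad \Psi_j(\psi,\hat{\mathcal V}_k)=\mathbf E_a\psi(\hat m)+o(h),\quad \Psi_j(\psi,\mathcal V_k\cap\hat{\mathcal V}_k)=\mathbf E_a\psi(m')+o(h).$$

*Proof.* Part (a) follows from the first bound in (9). In part (b), the size bound is a Chernoff bound. A user's items are distinct and have independent labels, so by Lemma 1 the stated main terms are the exact means over $\hat{\boldsymbol v}$.

We use the inequality of Freedman (1975): a martingale with increments bounded by $b$ and total conditional variance at most $V$ deviates by $x$ or more with probability at most $2\exp(-x^2/(2V+2bx))$.

Let $\mathcal W$ be either random set, and reveal the independent indicators $\mathbf 1\{\ell\in\mathcal W\}$ one at a time. By (a), the Doob martingale of $\Psi_j(\psi,\mathcal W)$ has $b=O(hK/N)$ and $V\le b^2\,\mathbf E|\mathcal W|=O(h^2K/N)$. A deviation of $h(K/N)^{1/4}$ thus has probability $\exp(-\Omega(N^{\gamma/2}))$. Take a union bound over $j,k$. □

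**Lemma 7.** *Let $z=\mathrm{Score}(f,\mathcal W,\mathcal U)$, with $f=O(1)$ and with $\mathcal W,\mathcal U$ fixed. Given a threshold $y$ and numbers $t_{jk}=O(1)$, set*
$$b_{jk}=\exp\big(-t_{jk}y+|\mathcal U|\,\pi_{v_j}\Psi_j(e^{t_{jk}f}-1,\mathcal W_k)\big).$$
*Suppose that fixed sets $\mathcal A_k$ satisfy $\sum_{j\in\mathcal A_k}b_{jk}\le N^{1-\eta}/K$ for all $k$, where $\eta>0$ is constant. Then w.h.p., for all $k$, only $o(N/K)$ items $j\in\mathcal A_k$ have $t_{jk}(z_{jk}-y)\ge0$.*

*Proof.* We may assume $\eta<\gamma$. Fix $k$ and $R=\lceil4/\eta\rceil$ distinct items. One user's factor in $\prod_je^{t_{jk}z_{jk}}$ is $\prod_j(1+X_j)$, where $X_j$ is bounded and vanishes unless $j\in\mathcal N_i$. By (9), its mean is at most $1+\sum_j\mathbf EX_j+O(\zeta/M)$. By Markov's inequality, all $R$ events occur with probability at most $(1+o(1))\prod_jb_{jk}$.

The $R$th factorial moment of the number of events is therefore at most $2(N^{1-\eta}/K)^R$. Since $N^{1-\eta/2}/K\to\infty$, that number exceeds $N^{1-\eta/2}/K$ with probability $O(N^{-2})$. Take a union bound over $k$. □

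### B.2 Screening

Choose $F$ so that $(1+\varepsilon)(1-5/F)>1+\varepsilon/2$. We will then choose $\kappa_0$ and $\beta_0$, and finally $T\ge2$. Note that $d\sim(1+\varepsilon)d^\star$, so $\log N\le dh\le C\log N$. We condition on labels satisfying Lemma 6(b) for the finitely many functions used below.

By (2), $\lambda\ge\gamma$. Lemma 2 gives $\mu_1-\mu_2\ge c_0h$ with $c_0=\gamma e^{-2A-3}/4$. By convexity, $e^{t\varphi}-1\le(e^t-1)\varphi$ for all real $t$. With $a$ as in Lemma 6, the quantities of Lemma 7 for the screening step satisfy
$$\log b_{jk}\le\frac dF\Big((e^{t_{jk}}-1)\mu_a-t_{jk}\frac{\mu_1+\mu_2}2\Big)+o(\log N).$$
Take $t_{jk}=-t$ for $j\in\mathcal V_k$ and $t_{jk}=t$ otherwise, where $t>0$ is a small constant. The bracket is at most $-tc_0h/2+Ct^2h$. Hence $b_{jk}\le N^{-2\kappa_0}$ for some constant $\kappa_0>0$, which we now fix. There are three cases.

- If $K\le N^{\kappa_0}$, then $\sum_jb_{jk}\le N^{1-\kappa_0}/K$.
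- If $\beta\le\beta_0$, use instead $t_{jk}=8F/c_0$ for $j\notin\mathcal V_k$, and require $\beta_0\le e^{-8F/c_0}$. For these items, $\mu_2\le\beta h$ gives $b_{jk}\le N^{-2}$. Thus $\sum_jb_{jk}\le N^{1-\Omega(1)}/K$.
- Otherwise, we use $\sum_{j\in\hat{\mathcal V}_k}b_{jk}\le2N^{1-2\kappa_0}/K$.

In the first two cases, Lemma 7 shows that w.h.p.
$$\max_{r,k}|\mathcal W_k^r\triangle\mathcal V_k|=o(N/K). \tag{10}$$
In the third case, it shows that w.h.p. each $\mathcal C_k\cap\hat{\mathcal V}_k$ differs from $\mathcal V_k\cap\hat{\mathcal V}_k$ in $o(N/K)$ items.

### B.3 Expansion

We prove (10) in the third case. Here $\alpha\ge\beta_0/2$ for large $N$, and $K\alpha\to\infty$. Lemmas 4(b) and 5 give $J(\rho)\le\rho I$ and $H\le I+o(h)$. Since $H\ge ch$, definition (3) implies
$$d^\star I\ge(1-o(1))\log(NK).$$
Fix $r$ and condition on a successful screening step, which is independent of the users now in use. The expected number $d'$ of these users adjacent to a given item is at least $(1+\varepsilon/2)d^\star$. By (2),
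$$d'pI\ge p\log(NK)\ge\log K+\gamma\log N. \tag{11}$$
Let $f=\log[L']_T$. By (4) and $p\ge\gamma$, this function is bounded and $O(1/\sigma)$-Lipschitz. For fixed $t$, Lemma 6 gives
$$\Psi_j(e^{tf}-1,\mathcal C_k\cap\hat{\mathcal V}_k)=\mathbf E_ae^{tf(m')}-1+o(h).$$

*Items outside $\mathcal V_k$.* Take $t_{jk}=1$. Since $\mathbf E_2m'\le pn/K$, we have $\mathbf E_2L'(m')\le1$. As $L'\ge1-h$, clipping can increase $L'$ only if $h>1/2$, and then by at most $1/T$. Thus $\mathbf E_2e^{f(m')}-1\le2h/T$. For large $T$ this gives $b_{jk}\le N^{-\gamma/4}/K$.

*Items in $\mathcal V_k$.* Since $L'(0)\le1$, clipping reduces $\mathbf E_1\log L'(m')$ by at most $\mathbf E_1[L'(m');m'\ge1]/T$. By (4) and (5), this is at most $Ch/T$. For large $T$, Lemma 5 and (11) give
$$d'\,\mathbf E_1f(m')\ge\log K+\tfrac{3\gamma}4\log N.$$
Moreover $\mathbf E_1f(m')^2\le C_Th$, by (5) and $|f(0)|\le C_Th$. With $t_{jk}=-t$ for $t\in(0,1)$, we obtain
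$$\log b_{jk}\le\big(-t\gamma/4+C_Tt^2+o(1)\big)\log N .$$
For a small constant $t$, this gives $b_{jk}\le N^{-\Omega(1)}$.

Summing over both kinds of items and applying Lemma 7 proves (10).

### B.4 Refinement

Let $f$ now be the function of step 4. In both of its forms, it is bounded and $O(1/\sigma)$-Lipschitz. Define the ideal scores $z^\circ_{jk}=\sum_{i\in\mathcal N_j\setminus\mathcal U_1}f(m_{ik})$.

**The Computed Scores Are Close to Ideal.** Fix $r$ and condition on $\mathcal W^r$, which is independent of fold $r$. Suppose that it satisfies the bound in (10). Let $\Delta$ be the sum, over $i\in\mathcal N_j\cap\mathcal U_r$, of the absolute differences between the computed and ideal terms for class $k$.

These differences are bounded, and by Lemma 6(a) their conditional mean is $o(h)$. So $\mathbf Ee^{t\Delta}\le e^{o(dh)}=N^{o(1)}$ for every fixed $t>0$. For any constant $\eta>0$, taking $t=4/\eta$ gives $\mathbf P[\Delta\ge\eta\log N]\le N^{-3}$. By a union bound over $j,k,r$, w.h.p. all computed scores are within $o(\log N)$ of the ideal ones.

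It remains to find a constant $\eta>0$ such that, for each $j$,
$$\mathbf P\Big[\max_{k\ne v_j}z^\circ_{jk}\ge z^\circ_{jv_j}-\eta\log N\Big]=o(1/N). \tag{12}$$
Rename the classes so that $v_j=1$, and now let $d'=(1-1/F)d_1$. By the choice of $F$, we have $(1-4/F)d'\ge(1+\varepsilon/2)d^\star$.

**The Case $\beta\le\beta_0$.** By Lemma 3 and (7), $z^\circ_{j1}$ dominates a binomial variable with mean at least $(1+\varepsilon/2)\log N$. Hence, for $t>0$,
$$\mathbf P[z^\circ_{j1}\le2\eta\log N]\le N^{2t\eta-(1-e^{-t})(1+\varepsilon/2)}.$$
This is $o(1/N)$ if we choose $t$ large and then $\eta$ small, depending only on $\varepsilon$.

For $k\ne1$, (5) gives $\mathbf E_1f(m_k)\le F\beta_0h$, so
$$\mathbf P[z^\circ_{jk}\ge\eta\log N]\le\exp\big(-4\log N+e^{4/\eta}F\beta_0d'h\big).$$
This is at most $N^{-3}$ for small $\beta_0$. The requirement on $\beta_0$ does not involve $T$. This proves (12).

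**The Case $\beta>\beta_0$.** Let $g_k=[L_k]_T$ and $\Lambda_k=L_k-(1-h)\ge0$, so that $\mathbf E_0\Lambda_k=h$. If $L_k>T$ then $L_k\le2\Lambda_k$, and if $L_k<1/T$ then $h>1/2$. Therefore, for $s\in[1/2,1]$,
$$L_kg_k^{s-1}\le L_k^s+2T^{s-1}\Lambda_k,\qquad g_k^s\le L_k^s+2hT^{-s}. \tag{13}$$

Suppose first that $d^\star=\log(NK)/H$. By (13) and (6),
$$\mathbf E_1\sqrt{g_2/g_1}\le1-H+ChT^{-1/2}.$$
By Markov's inequality and a union bound, the probability in (12) is at most $KN^{\eta/2}\exp(-d'H+CT^{-1/2}\log N)$. This is $o(1/N)$ for large $T$ and small $\eta$.

Otherwise, $d^\star$ equals the infimum in (3). Take a near-minimizer $\rho$, and raise it to $\varepsilon/8$ if it is smaller. Since $J$ is nondecreasing and $K\le N$, this increases the ratio in (3) by a factor of at most $1+\varepsilon/8$. Thus
$$d'J(\rho)\ge(1+\varepsilon/4)(\log N+\rho\log K).$$
Let $s=1/(1+\rho)$, so that $s\rho=1-s\ge\varepsilon/16$. Following Gallager (1965), we bound the indicator of the event in (12) by
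$$N^\eta\Big(\sum_{k\ne1}e^{s(z^\circ_{jk}-z^\circ_{j1})}\Big)^\rho .$$
Condition on $\mathcal N_j$ and on the counts $m_{i1}$, and apply Jensen's inequality to the power $\rho$. The conditional law of $m_2$ given $m_1$ is the same under $\mathbf P_0$ and $\mathbf P_1$. The probability is therefore at most $N^\eta K^\rho e^{-d'(1-Q)}$, where
$$Q=\mathbf E_0\big[L_1g_1^{s-1}\,\mathbf E_0[g_2^s\mid m_1]^\rho\big].$$
The factor $L_1g_1^{s-1}$ is nondecreasing in $m_1$, and the other factor is nonincreasing. Chebyshev's association inequality, Jensen's inequality and (13) give
$$Q\le\mathbf E_0[L_1g_1^{s-1}]\,(\mathbf E_0g_2^s)^\rho\le1-J(\rho)+ChT^{-\varepsilon/16}.$$
For large $T$ and small $\eta$, (12) follows. A union bound over $j$ completes the proof of Theorem 1. □

## C PROOF OF THEOREM 2

An estimator can ignore users, so we may assume $M=\lfloor(1-\varepsilon)M^\star\rfloor$. We condition on (8), and on labels for which $\mathcal B=\{j:\hat v_j\ne v_j\}$ has size $N^{1-o(1)}$. Both conditions hold w.h.p. For $k\ne v_j$, define
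$$Z_{jk}=\sum_{i\in\mathcal N_j}\log\frac{L(m_{ik})}{L(m_{iv_j})}.$$

### C.1 Moving One Item

**Lemma 8.** *W.h.p., for all $j\in\mathcal B$ and $k\ne v_j$, changing $v_j$ to $k$ multiplies the posterior probability of $\boldsymbol v$ by at least $e^{Z_{jk}-2}$.*

*Proof.* The prior is uniform. The likelihood of the labels does not decrease, because $j\in\mathcal B$ and $p\ge q$. A user picks a given set with class counts $x$ with probability
$$\frac{S!\,\Gamma(K\alpha)}{\Gamma(K\alpha+S)}\prod_k\frac{\Gamma(\alpha+x_k)}{\Gamma(\alpha)}\,\frac{(N_k-x_k)!}{N_k!}.$$
Let $a=v_j$ and $y=N_a/(N_k+1)$. By this formula, the log-likelihood of the interactions changes by exactly $Z_{jk}+|\mathcal N_j|\log y+\sum_iG_i$, where
$$G_i=\mathbf 1\{j\notin\mathcal N_i\}\Big[\log\Big(1-\frac{x_{ik}}{N_k+1}\Big)-\log\Big(1-\frac{x_{ia}}{N_a}\Big)\Big].$$
The $G_i$ are i.i.d. and of size $O(N^{-\gamma})$. For every class, $\mathbf Ex_{ik}^2=(S/K)(1+\mathbf E_1m_1)$, so $M\,\mathbf E(x_{ik}/N_k)^2=O(\zeta)$. Also $\mathbf P[j\in\mathcal N_i\mid x_i]=x_{ia}/N_a$.

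Expanding the logarithms shows that $\sum_iG_i$ has mean $d_a(1-y)+O(\zeta)$ and variance $O(\zeta)$. By Bernstein's inequality, w.h.p. it is within 1 of its mean for all $j,k$. Likewise, $|\mathcal N_j|-d_a=O(\sqrt{d\log N})$ for all $j$ w.h.p. Finally, (8) gives
$$|\mathcal N_j|\log y+d_a(1-y)=O\big(\sqrt{d\log N}\,|y-1|+d(y-1)^2\big)=O\big(\sqrt\zeta\log N\big)=o(1).\qquad\square$$

### C.2 Many Moves Are Plausible

We show that w.h.p. at least $N^{\varepsilon/4}$ pairs $(j,k)$, with $j\in\mathcal B$ and $k\ne v_j$, satisfy $Z_{jk}\ge-o(\log N)$.

**A Second-Moment Scheme.** Give each $j\in\mathcal B$ a fixed set of $K'$ competing classes, where $K'\in\{1,K-1\}$. Take a weight function $w\ge0$ satisfying
$$\mathbf E_1\big[w(m_1,m_2)^2(1+m_k/\sigma)\big]=O(1)\quad\text{for all }k\in[K]. \tag{14}$$
Let $\Pi_{jk}=\prod_{i\in\mathcal N_j}w(m_{iv_j},m_{ik})$. One user's factor in this product is $1+X$, where $X=\mathbf 1\{j\in\mathcal N_i\}(w-1)$. By Lemma 1,
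$$\mathbf E\Pi_{jk}=\exp\big(-(1+o(1))\,d\,(1-\mathbf E_1w)\big).$$

Let $X'$ and $w'$ correspond to a pair $(j',k')$ with $j'\ne j$. Then $|XX'|\le\mathbf 1\{j,j'\in\mathcal N_i\}(1+w^2+w'^2)$. Given $j\in\mathcal N_i$ and the counts $m$, the item $j'$ is present with probability $O(m_{v_{j'}}K/N)$. The same holds with the two items exchanged. So (14) and (9) give $M\,\mathbf E|XX'|=O(\zeta)$ and $M|\mathbf EX\,\mathbf EX'|=O(\zeta)$. Hence
$$\mathbf E[\Pi_{jk}\Pi_{j'k'}]=(1+o(1))\,\mathbf E\Pi_{jk}\,\mathbf E\Pi_{j'k'}. \tag{15}$$

Let $\mathbf Q_{jk}$ be the law with density $\Pi_{jk}/\mathbf E\Pi_{jk}$. Under it, the users remain i.i.d. After renaming $v_j$ and $k$ as 1 and 2, a user picks $j$ and has other counts $m$ with probability $(1+o(1))\pi_{v_j}w(m_1,m_2)\mathbf P_1(m)$. The factor $1+o(1)$ does not depend on $m$.

For events $\mathcal G_{jk}$ to be chosen, let $Y_{jk}=\Pi_{jk}\mathbf 1\{\mathcal G_{jk}\}/\mathbf E\Pi_{jk}$. We will ensure the following, uniformly over pairs.

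1. $\mathbf EY_{jk}=\mathbf Q_{jk}[\mathcal G_{jk}]\to1$.
2. $Y_{jk}\le K'N^{1-\varepsilon/2}$.
3. $\mathbf E[Y_{jk}Y_{jk'}]\le N^{1-\varepsilon/2}$ for distinct competitors $k,k'$.
4. $Y_{jk}>0$ implies $Z_{jk}\ge-o(\log N)$.

These conditions suffice. The sum $\sum Y_{jk}$ has mean $(1-o(1))K'|\mathcal B|$. By (15) and conditions 2 and 3, its second moment is at most
$$(1+o(1))K'^2|\mathcal B|^2+2K'^2|\mathcal B|N^{1-\varepsilon/2}.$$
By Chebyshev's inequality, the sum exceeds $K'|\mathcal B|/2$ w.h.p. By condition 2, it then has at least $N^{\varepsilon/4}$ nonzero terms, and condition 4 applies to each.

Every subsequence of the parameters has a further subsequence in one of the following three cases. It is enough to prove Theorem 2 along such subsequences.

**Case 1: $K$ Is Bounded.** Take $K'=1$, $w=\sqrt{L_2/L_1}$, and $\mathcal G_{jk}=\{|Z_{jk}|\le(\log N)^{2/3}\}$. The left side of (14) equals $\mathbf E_2[1+m_k/\sigma]$, which is bounded by (5). Since $\mathbf E_1w=1-H$, we have $\mathbf E\Pi_{jk}\ge N^{-1+\varepsilon-o(1)}$. On $\mathcal G_{jk}$ we have $\Pi_{jk}=e^{Z_{jk}/2}=N^{o(1)}$. This gives conditions 2 and 4, and condition 3 is vacuous.

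The measure $w\mathbf P_1=\sqrt{L_1L_2}\,\mathbf P_0$ is symmetric in classes 1 and 2, so $Z_{jk}$ has mean zero under $\mathbf Q_{jk}$. The inequality $\sqrt{xy}\log^2(x/y)\le4(\sqrt x-\sqrt y)^2$ bounds its variance by $O(dH)=O(\log N)$. Condition 1 follows.

**Case 2: $K\to\infty$ and $\alpha\to0$.** Take $K'=1$ and $w=\mathbf 1\{m_1=0\}$, and let $\mathcal G_{jk}$ be the sure event. Then (14) follows from (5). By (5) and Proposition 1(b), $\mathbf E\Pi_{jk}\ge N^{-1+\varepsilon-o(1)}$. If $\Pi_{jk}>0$, then every $m_{iv_j}$ with $i\in\mathcal N_j$ is zero, so $Z_{jk}\ge0$. All four conditions hold.

**Case 3: $K\to\infty$ and $\alpha$ Is Bounded Away from Zero.** Take $K'=K-1$. The function $J$ is smooth on $[0,1]$, with $J(0)=0$. Let $\rho$ maximize $dJ(\rho)-\rho\log K$ on $[0,1]$, and write $J=J(\rho)$ and $D=dJ'(\rho)$. From $d\le(1-\varepsilon)d^\star$ and the first-order conditions, including those at the endpoints,
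$$dJ-\rho\log K\le(1-\varepsilon)\log N,\qquad \rho D\ge\rho\log K,\qquad(1-\rho)D\le(1-\rho)\log K. \tag{16}$$
Let $s=1/(1+\rho)$, $\nu=\nu_s$ and $\xi(x)=\log(L(x)^s/\nu)$. Differentiating $J$ gives
$$J'(\rho)=\nu^\rho\,\mathbf E_0[L_1^s\xi(m_1)],$$
which is $O(h)$ by Lemma 4(a). Choose
$$w=e^{\xi(m_2)-\rho\xi(m_1)},\qquad\text{so that}\qquad w\mathbf P_1=\nu^{\rho-1}L_1^sL_2^s\,\mathbf P_0 .$$
By (4), $m_k\le\beta\sigma L_k$. The left side of (14) is thus at most $C\,\mathbf E_0[L_1^{2s-1}L_2^{2s}(1+L_k)]$, which is bounded by Lemma 4(a). Lemma 4(b) gives $\mathbf E_1w=1-J+o(h)$, so $\mathbf E\Pi_{jk}=e^{-dJ}N^{o(1)}$.

Let $\Xi_k=\sum_{i\in\mathcal N_j}\xi(m_{ik})$, so that $\Pi_{jk}=e^{\Xi_k-\rho\Xi_{v_j}}$. By symmetry and Lemma 4(b), under $\mathbf Q_{jk}$ both $\Xi_k$ and $\Xi_{v_j}$ have mean
$$(1+o(1))\,d\,\nu^{\rho-1}\mathbf E_0[L_1^sL_2^s\xi(m_2)]=D+o(\log N).$$
Their variances are $O(d\,\mathbf E_0[L_1^sL_2^s\xi(m_2)^2])$. We have $L_1^s\le1+|L_1-1|$ and $L_2^s\xi(m_2)^2\le C(h+|L_2-1|+|L_2-1|^2)$. Lemma 4(a) and Cauchy–Schwarz then bound the variances by $O(dh)=O(\log N)$.

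Let $\mathcal G_{jk}$ be the event that both sums are within $\eta_N\log N$ of $D$, where $\eta_N\to0$ slowly enough for condition 1 to hold. Condition 4 holds because $Z_{jk}=(\Xi_k-\Xi_{v_j})/s$. Condition 2 follows from (16):
$$Y_{jk}\le e^{dJ+(1-\rho)D}N^{o(1)}\le KN^{1-\varepsilon+o(1)}.$$
For condition 3, note that on $\mathcal G_{jk}$,
$$\Pi_{jk}\Pi_{jk'}\le e^{-\rho D}N^{o(1)}\,e^{\Xi_k+\Xi_{k'}-\rho\Xi_{v_j}}.$$
By (6), a user adjacent to $j$ contributes to the last exponential a factor with mean
$$\nu^{\rho-2}\,\mathbf E_0[L_1^sL_2^sL_3^s]\le\nu^{1+\rho}=1-J.$$
That exponential therefore has mean at most $e^{-dJ}N^{o(1)}$. Using (16) once more,
$$\mathbf E[Y_{jk}Y_{jk'}]\le e^{dJ-\rho D}N^{o(1)}\le N^{1-\varepsilon+o(1)}.$$

### C.3 Completing the Proof

By Lemma 8 and Section C.2, the posterior probability $\mathbf P[\boldsymbol v\mid\mathcal D]$ of the true classes is at most $N^{-\varepsilon/5}$ w.h.p. For any estimator, conditioning on $\mathcal D$ shows that
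$$\mathbf P\big[\bar{\boldsymbol v}=\boldsymbol v\ \text{ and }\ \mathbf P[\boldsymbol v\mid\mathcal D]\le N^{-\varepsilon/5}\big]\le N^{-\varepsilon/5}.$$
Hence $\mathbf P[\bar{\boldsymbol v}=\boldsymbol v]\to0$. □
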